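\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.9cm]{geometry}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OM}{\Omega}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\e}{\varepsilon}
\newcommand{\n}[1]{\|#1\|}
\newcommand{\s}[2]{\langle #1, #2 \rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\SB}{\operatorname{SB}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}
\title{The sufficient slope condition is necessary: a classification of the sets on which Frank-Wolfe variants converge linearly}
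\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Frank-Wolfe variants are known to have global linear rates on few feasible sets. In this article, we determine all such sets among the compact convex semialgebraic sets of dimension at least three. For the away-step and the pairwise methods they are the polytopes. For the method with in-face directions they are the polytopes and the sets with $C^1$ boundary whose principal curvatures are comparable at each point, up to a uniform constant. The second class contains sets with vanishing or unbounded curvature.

On every other semialgebraic set, the worst-case error after $k$ iterations is at least a fixed negative power of $k$, already for Euclidean projection problems with exact line search. There are therefore no intermediate rates, and the sufficient slope condition of Rinaldi and Zeffiro is also necessary for a global linear rate.
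\end{abstract}

\section{Introduction}
The Frank-Wolfe (FW) method \cite{FW} minimizes a smooth function over a compact convex set $\OM\subset\R^n$ by solving linear subproblems. It can be slow even for strongly convex objectives \cite{CC,Wolfe}. The standard remedies are the away-step method (AFW), the pairwise method (PFW) and the method with in-face directions (FDFW), see \cite{FGM,GM,LJ,Wolfe}. On polytopes these variants have a \emph{global linear rate}: the error decreases geometrically, with constants depending only on $\OM$ and on the conditioning of the objective (see, e.g., \cite{LJ,RZ2,WPP}).

Rinaldi and Zeffiro \cite{RZ} derived such rates from a \emph{sufficient slope condition}, which asks that the selected direction achieve a fixed fraction of the best feasible slope. Combined with their Short Step Chain (SSC) procedure, the condition gives the rates of projected gradient methods, also for nonconvex objectives with a Kurdyka-\L ojasiewicz (KL) property. They verified it for the three variants on polytopes, and for the FDFW on sublevel sets of smooth strongly convex functions. These two families have little in common, and most sets used in applications belong to neither. This raises two questions. Which sets satisfy the condition? And can the methods have a global linear rate where it fails?

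In this paper, we answer both questions for all semialgebraic sets of dimension $n\geq3$. Call $\OM$ \emph{pinched} if its boundary is $C^1$ and, wherever the boundary is $C^2$, the largest principal curvature is at most a constant times the smallest one at the same point. Our main result, Theorem \ref{main}, says the following.
\begin{itemize}
\item The AFW and the PFW have a global linear rate if and only if $\OM$ is a polytope.
\item The FDFW has a global linear rate if and only if $\OM$ is a polytope or is pinched.
\item For each method, this happens exactly when the sufficient slope condition holds. Otherwise there is $a>0$ such that the worst-case error on the objectives $\frac12\n{x-p}^2$ is at least $k^{-a}$ for all large $k$.
\end{itemize}
These statements hold with and without the SSC. The first one is a converse to the theorem of Lacoste-Julien and Jaggi \cite{LJ}, and we prove it for arbitrary compact convex sets. The second one gives new linear rates, since a pinched set can have points of zero or infinite curvature. It also excludes a global linear rate on the nuclear norm ball, the main application of in-face directions in \cite{FGM}.

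The lower bounds come from three mechanisms. For the AFW and the PFW, we bound the progress by the cost of transporting the weights of the active set. For the FDFW on a ruled boundary, all long steps are almost parallel to a ruling. The delicate case is the FDFW on a curved boundary, where an iterate near a bad one can have an excellent direction. We show that, after a rescaling, the method follows Newton's iteration for the equation $\xi^2+1=0$, and we tune the objective to keep it near an unstable orbit of period two. A stratification argument shows that every semialgebraic set which is neither a polytope nor pinched exhibits one of the last two mechanisms.

Earlier lower bounds on a fixed set mostly concern the classic FW method and particular sets: polytopes in \cite{CC,Wolfe}, the Euclidean ball in \cite{HDZ}, and $\ell_p$ balls in \cite{HRP}. The slow trajectories of \cite{HDZ} are also unstable, and depend on the number of iterations as ours do. The oracle lower bounds of \cite{GL,Pok} cover many methods, but use specially constructed sets. On the positive side, strong or uniform convexity of $\OM$ improves the rate of the classic method \cite{GH,KAP,LP}, and linear convergence on the spectrahedron is obtained in \cite{Garber} with a tailored method. To our knowledge, the sets admitting a global linear rate had not been classified for any of the three variants. Our positive result uses an idea from quasiconformal analysis: in dimension at least two, $\delta$-monotone maps have bounded distortion \cite{Kov,KM}. We include a short proof of the form we need.

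The paper is organized as follows. Section 2 fixes the notation, and Section 3 describes the methods. In Section 4, we prove the slope condition on pinched sets. In Section 5, we construct slow sequences. Section 6 contains the classification and some examples. Two proofs are deferred to the appendix.

\section{Notation and preliminaries}
We consider the problem
\begin{equation}
f^*=\min\{f(x)\mid x\in\OM\},
\end{equation}
where $f$ has $L$-Lipschitz gradient and $\OM\subset\R^n$ is compact and convex. Working in the affine hull, we assume that $\OM$ has nonempty interior. We write $\hat d=d/\n d$, and denote by $D$, $\omega$ and $h$ the diameter, the minimal width and the support function of $\OM$. Thus
\begin{equation}\label{width}
h(g)+h(-g)\geq\omega\n g .
\end{equation}
The set of maximizers of $\s g\cdot$ on $\OM$ is $F(g)$, and the smallest face containing $x$ is $\F(x)$. If $h$ is differentiable at $g$, then $F(g)=\{\nabla h(g)\}$. With $N_\OM(x)$ the normal cone, we put $\pi_x(g)=\dist(g,N_\OM(x))$. When positive, this is the supremum of $\s g{\hat d}$ over the feasible directions at $x$ \cite[Proposition 2.2]{RZ}.

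A boundary point $x$ is \emph{smooth} if it has a unique unit outer normal $J(x)$. We call $J$ the Gauss map. Where $\partial\OM$ is $C^2$, its extreme principal curvatures are $\kappa_{\min}\leq\kappa_{\max}$. Near any boundary point, after a rotation, $\OM$ is the epigraph of a Lipschitz convex function $\psi$ on an open ball $V\subset\R^{n-1}$. We call $(V,\psi)$ a \emph{chart}. In a chart, the principal curvatures and the eigenvalues of $\nabla^2\psi$ agree up to bounded positive factors.

We use three standard facts from semialgebraic geometry (see \cite{BCR} for the first two and \cite{Paw} for the third).
\begin{itemize}
\item[(S1)] Sets defined by first-order formulas from semialgebraic sets are semialgebraic. A positive semialgebraic function $\theta$ on $(0,\eta_0)$ satisfies $\theta(\eta)\geq\eta^a$ for some $a>0$ and all small $\eta$. A semialgebraic function with $\theta(0^+)=0$ satisfies $|\theta(\eta)|\leq\eta^a$ for some $a>0$ and all small $\eta$.
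\item[(S2)] If $\OM$ is semialgebraic, then $h$ is analytic on an open dense cone. Moreover, $\partial\OM$ is the disjoint union of a closed semialgebraic set $Z$ of dimension at most $n-2$ and of finitely many \emph{cells}. These are connected semialgebraic analytic hypersurfaces, open in $\partial\OM$, on each of which $J$ has constant rank.
\item[(S3)] Let $G$ be a bounded semialgebraic map defined on both sides of a semialgebraic analytic hypersurface $\Sigma$. Near every point of an open dense subset of $\Sigma$ there are analytic coordinates $(\sigma,r)$ with $\Sigma=\{r=0\}$, and an integer $N$, such that on each side $G$ is an analytic function of $(\sigma,|r|^{1/N})$ up to $r=0$.
\end{itemize}
A cell is \emph{flat} if $J$ has rank $0$ on it, \emph{curved} if the rank is $n-1$, and \emph{ruled} otherwise. Points of curved cells are extreme points of $\OM$.

\section{FW variants and sufficient slope condition}
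Linear subproblems are assumed to return extreme points. Ties can be broken by any rule. Let $y\in\OM$, let $g$ be the negative gradient, and let $s\in F(g)$.

The AFW and the PFW store $y=\sum_{a\in S}\lambda_aa$ as a convex combination with positive weights of a finite \emph{active set} $S$ of extreme points, also called atoms. They compute a minimizer $q$ of $\s g\cdot$ on $S$. The PFW uses the direction $s-q$, and moves weight from $q$ to $s$. The AFW uses whichever of $s-y$ and $y-q$ has the larger product with $g$. With stepsize $\alpha$, its new weights are $\lambda+\alpha(\mathbf 1_s-\lambda)$ or $\lambda+\alpha(\lambda-\mathbf 1_q)$ respectively. For both methods, the maximal stepsize $\alpha_{\max}$ is the largest one keeping the weights nonnegative.

The FDFW chooses between the FW direction $s-y$ and the in-face direction $y-q$ by the same rule as the AFW, but $q$ now minimizes $\s g\cdot$ on $\F(y)$. Here $\alpha_{\max}$ is the largest feasible stepsize.

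For each of these methods $\A$, the slope bound of \cite{RZ} is
\[
\SB_\A(\OM)=\inf\frac{\s g{\hat d}}{\pi_y(g)},
\]
where the infimum runs over all $y,g$ with $\pi_y(g)>0$ and all the directions $d$ that $\A$ can select, for any active set. The sufficient slope condition is $\SB_\A(\OM)>0$.

Each method has two versions. In both, iteration $k$ starts by computing $g=-\nabla f(x_k)$ and $s\in F(g)$. The \emph{plain version} makes one step, with stepsize
\[
\alpha=\min\left(\alpha_{\max},\frac{\s gd}{L\n d^2}\right).
\]
The \emph{SSC version} \cite[Section 4.2]{RZ} makes a chain of steps from $x_k$, keeping $g$ and $s$ fixed. At a point $y$ with selected direction $d$, it moves as far as allowed by $\alpha_{\max}$ and by the region
\begin{equation}\label{region}
\{z\mid L\n{z-x_k}^2\leq\s g{z-x_k}\}\cap\{z\mid L\n{z-x_k}\leq\s g{\hat d}\}.
\end{equation}
The chain ends when $\pi_y(g)=0$, when $y$ is outside \eqref{region}, or after a step limited by \eqref{region}. Its last point is $x_{k+1}$.

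Both versions have the following two properties.
\begin{itemize}
\item[(P1)] Every visited point $y$ satisfies $f(y)\leq f(x_0)$.
\item[(P2)] The first $k$ iterations contain at most $(n+3)k$ steps, provided that for the AFW and the PFW the initial active set has at most $n+1$ atoms.
\end{itemize}
Property (P1) follows from the descent lemma, since iteration $k$ stays in the first set of \eqref{region}. For (P2), every step of a chain except the last one lowers $\dim\F(y)$ (FDFW) or removes an atom (AFW, PFW), while a chain adds at most one atom.

\begin{definition}
A method has a \emph{global linear rate} on $\OM$ if for all $0<\mu\leq L$ there are $C>0$ and $\rho<1$ such that
\[
f(x_k)-f^*\leq C\rho^k(f(x_0)-f^*)
\]
for every initialization and every $f$ with $L$-Lipschitz gradient satisfying the KL inequality
\begin{equation}\label{KL}
\pi_x(-\nabla f(x))^2\geq2\mu(f(x)-f^*)\qquad\text{for all }x\in\OM .
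\end{equation}
\end{definition}
Inequality \eqref{KL} holds in particular if $f$ is $\mu$-strongly convex. The next result is essentially contained in \cite{RZ,RZ2}. We recall its proof in Section \ref{app1}.

\begin{proposition}\label{rate}
If $\SB_\A(\OM)>0$, the SSC version of $\A$ has a global linear rate on $\OM$. So does the plain version, if in addition $\A$ is the FDFW or $\OM$ is a polytope.
\end{proposition}

Our lower bounds only use the objectives $f_p(x)=\frac12\n{x-p}^2$, with $L=\mu=1$. For these, the plain version performs an exact line search. We define the worst-case error
\[
E_k=\sup\{f_p(x_k)-f_p^*\mid\dist(p,\OM)\leq2,\ x_0\in\OM\},
\]
where for the AFW and the PFW the supremum also runs over the representations of $x_0$ with at most $n+1$ atoms. A global linear rate implies that $E_k$ decreases geometrically. We say that a method is \emph{slow} on $\OM$ if, for some $a>0$, we have $E_k\geq k^{-a}$ for all large $k$.

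\section{Sufficient slope on pinched sets}
\begin{definition}
The set $\OM$ is \emph{pinched} if $\partial\OM$ is $C^1$ and there is $\Lambda\geq1$ such that
\begin{equation}\label{pinch}
\kappa_{\max}\leq\Lambda\kappa_{\min}
\end{equation}
at every point near which $\partial\OM$ is $C^2$.
\end{definition}
In other words, the Gauss map has bounded dilatation. Condition \eqref{pinch} does not compare curvatures at different points. The comparison we need is supplied by the following weak form of the quasisymmetry of $\delta$-monotone maps \cite{Kov}.

\begin{lemma}\label{turn}
Let $V\subset\R^m$ be an open ball with $m\geq2$, let $\delta\in(0,1)$, and let $G:V\to\R^m$ satisfy
\begin{equation}\label{mono}
\s{G(z)-G(y)}{z-y}\geq\delta\n{G(z)-G(y)}\n{z-y}\qquad\text{for all }y,z\in V.
\end{equation}
There are $c,C>0$, depending only on $\delta$, such that
\begin{equation}\label{qs}
\n{G(z)-G(y)}\leq C\n{G(y')-G(y)}
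\end{equation}
whenever $\n{z-y}\leq c\n{y'-y}$ and $V$ contains the closed ball with center $y$ through $y'$.
\end{lemma}
\begin{proof}
Let $v$ be such that the unit directions $e_1$ of $v-y$ and $e_2$ of $y'-v$ satisfy $\n{e_1-e_2}\leq\delta$. By \eqref{mono} we have $\s{G(y')-G(v)}{e_1}\geq0$ and $\s{G(v)-G(y)}{e_1}\geq\delta\n{G(v)-G(y)}$. Adding these inequalities gives
\[
\n{G(v)-G(y)}\leq\delta^{-1}\n{G(y')-G(y)}.
\]
This applies to the points $v$ of $[y,y']$. It also applies to the apex of an isosceles triangle with base $[y,y']$ and base angle at most $\delta/2$, for which $\frac12\n{y'-y}\leq\n{v-y}\leq\n{y'-y}$. Since $m\geq2$, we can turn the direction of $y'-y$ into that of $z-y$ by passing to an apex $N=\lceil2\pi/\delta\rceil$ times. For $c=2^{-N}$ the resulting segment contains $z$, and \eqref{qs} follows with $C=\delta^{-N-1}$.
\end{proof}

\begin{proposition}\label{positive}
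Let $\OM$ be semialgebraic and $n\geq3$. Assume that \eqref{pinch} holds on all cells and that the set $K$ of nonsmooth boundary points has dimension at most $n-3$. Then $\OM$ is pinched and strictly convex, and $\SB_{\rm FDFW}(\OM)>0$. In particular, these conclusions hold if $\OM$ is pinched.
\end{proposition}
\begin{proof}
Fix a chart $(V,\psi)$ and any selection $G$ of $\partial\psi$. We first prove \eqref{mono}. By \eqref{pinch} there is $\delta\in(0,1)$ such that, on the cells and for every unit vector $e$, the vector $\nabla^2\psi\,e$ belongs to the closed convex cone $\{w\mid\s we\geq\delta\n w\}$. For a dense set of pairs $(y,z)$, the segment $[y,z]$ avoids the projection of $K$ and meets that of $Z$ finitely many times. Along such a segment $G$ is continuous, and it is $C^1$ outside finitely many points, so that \eqref{mono} follows by integration. It extends by continuity to all pairs of points where $\psi$ is differentiable. It then extends to all pairs, since every subgradient is a convex combination of limits of gradients \cite[Theorem 25.6]{Rock}.

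We can therefore use \eqref{qs}. Fix $y\in V$ and a unit vector $e$, and put $y_t=y+te$ and $t'=(1+1/c)t$. Then
\[
\n{G(y)-G(y_t)}\leq C\n{G(y_{t'})-G(y_t)}\leq\frac C\delta\s{G(y_{t'})-G(y_t)}e\longrightarrow0\qquad\text{as }t\to0^+,
\]
where the limit holds because $t\mapsto\s{G(y_t)}e$ is monotone and bounded. Since $G(y)$ can be any element of $\partial\psi(y)$, this set is a singleton. Thus $\partial\OM$ is $C^1$. Inequality \eqref{pinch} extends from the cells to all $C^2$ points by continuity, so $\OM$ is pinched.

Suppose that $F(g)$, with $g\neq0$, is not a singleton. Each of its points $x$ is then a limit of other points of $F(g)$, and in a chart $G$ takes the same value at all of them. By \eqref{qs}, $G$ is constant near $x$. Hence $F(g)$ is open and closed in the connected set $\partial\OM$, which is impossible. So $\OM$ is strictly convex.

Now let $y,z$ be close to the center of $V$, and choose $y'\in[y,z]$ with $\n{z-y'}=c\n{y'-y}$. Applying \eqref{qs} with center $y'$ gives $\n{G(z)-G(y)}\leq(1+C)\n{G(y')-G(y)}$. Therefore
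\begin{equation}\label{breg}
\begin{aligned}
\psi(z)-\psi(y)-\s{G(y)}{z-y}&\geq\s{G(y')-G(y)}{z-y'}\\
&\geq\frac{\delta c}{(1+c)(1+C)}\n{G(z)-G(y)}\n{z-y},
\end{aligned}
\end{equation}
where we used convexity in the first inequality and \eqref{mono} in the second.

Finally, let $\n g=1$ and $\pi_x(g)>0$, and note that $\pi_x(g)\leq1$. If $x$ is interior, the selected direction satisfies $\s g{\hat d}\geq\omega/(2D)$ by \eqref{width}. If $x\in\partial\OM$, then $x$ is extreme and the direction is $s-x$, with $J(s)=g$. By compactness there are $r_0>0$ and finitely many charts such that, if $\n{s-x}<r_0$, inequality \eqref{breg} applies in one of them to $s=(y,\psi(y))$ and $x=(z,\psi(z))$. Its left-hand side equals $(1+\n{G(y)}^2)^{1/2}\s g{s-x}$, and
\[
\pi_x(g)\leq\n{J(s)-J(x)}\leq\n{G(y)-G(z)}.
\]
Since $\psi$ is Lipschitz, we obtain $\s g{s-x}\geq\tau\pi_x(g)\n{s-x}$ with a uniform $\tau>0$. If instead $\n{s-x}\geq r_0$, then $\s g{s-x}$ is bounded away from zero by strict convexity and compactness.
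\end{proof}

\section{Slow sequences for projection problems}
All the results in this section hold for both versions of each method. We repeatedly use the identity
\begin{equation}\label{id}
f_p(x)-f_p(y)=\s{p-x}{y-x}-\tfrac12\n{y-x}^2 .
\end{equation}

\subsection{AFW and PFW directions}
We first find active sets whose atoms have almost the same normal, but whose convex combinations are far from stationary.

\begin{lemma}\label{atoms}
Let $\OM$ be a compact convex set which is not a polytope. There are a face $\G$, a unit vector $\nu$ and a unit vector $e$ parallel to $\G$, with $\gamma=\s\nu e>0$, having the following property. For every $\delta>0$ there is a set $S$ of at most $n+1$ extreme points, contained in
\[
X_\delta(\nu)=\bigcup_{\n{g-\nu}\leq\delta}F(g),
\]
such that $\G$ is the smallest face containing $S$.
\end{lemma}
\begin{proof}
Fix a unit vector $\nu$. The smallest face containing $X_\delta(\nu)$ shrinks as $\delta$ decreases. Nested faces of the same dimension coincide, so it equals a fixed face $\G(\nu)\supset F(\nu)$ for all small $\delta$. If $\G(\nu)=F(\nu)$ for all $\nu$, then by compactness of the sphere finitely many faces $F(\nu)$ cover $\partial\OM$, and $\OM$ is a polytope. So for some $\nu$ the function $\s\nu\cdot$ is not constant on $\G=\G(\nu)$, which gives $e$.

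We may assume that $\delta$ is small. Each $F(g)$ is the convex hull of extreme points of $\OM$. Hence we can choose at most $n+1$ extreme points in $X_\delta(\nu)$ spanning its affine hull. Every face containing them contains $X_\delta(\nu)$, and thus $\G$.
\end{proof}

\begin{proposition}\label{afw}
Let $\OM$ be a compact convex set which is not a polytope, and consider the AFW or the PFW. For every $k$ there are $p$ and $x_0$, with an active set of at most $n+1$ atoms, such that
\begin{equation}\label{stall}
f_p(x_k)-f_p^*\geq\tfrac34(f_p(x_0)-f_p^*)>0 .
\end{equation}
If $\OM$ is semialgebraic, both methods are slow on $\OM$.
\end{proposition}
\begin{proof}
Take $\G,\nu,e,\gamma$ from Lemma \ref{atoms}. For a real number $m\geq1$ put $\delta=\gamma^2/(32m)$. We claim that there are a set $S$ of at most $n+1$ extreme points, an atom $a_0\in S$, a convex combination $x_0=\sum_{a\in S}\lambda^0_aa$ and numbers $r,\e\in(0,1]$ such that:
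\begin{itemize}
\item[(i)] $S\subset X_\delta(\nu)$;
\item[(ii)] $h(g)-\min_{a\in S}\s ga\geq3r$ whenever $\n{g-\nu}\leq\gamma/2$;
\item[(iii)] $\sum_a\lambda^0_a\n{a-a_0}\leq r/4$;
\item[(iv)] $16m\e\leq r\min_a\lambda^0_a$ and $x_0+\e\gamma e\in\OM$.
\end{itemize}
Indeed, take $S$ from the lemma. If the left-hand side of (ii) vanished, we would have $\G\subset F(g)$, which contradicts $\s ge\geq\gamma/2$. So $r$ exists by compactness. Choose positive weights satisfying (iii). Then $x_0$ is in the relative interior of $\G$, and (iv) holds for small $\e$.

Put $p=x_0+\e\nu$. By \eqref{id} and (iv) we have $f_p(x_0)-f_p^*\geq\e^2\gamma^2/2$. Let $y_j$ and $\lambda^j$ be the point and the weights after $j$ steps. By (P1) all the points $y_j$ lie in the ball of radius $\e$ around $p$, so every step has length at most $2\e$.

Let $W$ be the optimal transport distance between probability measures, with cost $\n{b-a}$. By (i), we have $\s\nu{b-a}\leq\delta\n{b-a}$ for all $a\in S$ and $b\in\OM$. Averaging over an optimal coupling gives
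\begin{equation}\label{transport}
\s\nu{y_j-x_0}\leq\delta\,W(\lambda^0,\lambda^j).
\end{equation}
We prove by induction that
\begin{equation}\label{ind}
W(\lambda^0,\lambda^j)\leq4j\e\qquad\text{for }j\leq m.
\end{equation}
By \eqref{id} and \eqref{transport}, this bound implies
\begin{equation}\label{small}
f_p(x_0)-f_p(y_j)\leq\e^2\gamma^2/8,\qquad\n{y_j-x_0}\leq\e\gamma/2 .
\end{equation}
For the PFW, the transport cost of a step is at most its length, so \eqref{ind} is immediate.

For the AFW we add to the induction the statement that all previous stepsizes are at most $2\e/r$. A weight decreases by at most the stepsize, so by (iv) all of $S$ is still active at $y_j$. By \eqref{small}, the vector $g$ used at $y_j$ satisfies $\n{g/\e-\nu}\leq\gamma/2$. Thus (ii) gives $\s gd\geq3r\e/2$ for the selected direction, and $\n d\geq r$ because $\n g\leq3\e/2$. The new stepsize $\alpha$ is therefore at most $2\e/r$. Moreover,
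\[
\sum_a\lambda^j_a\n{a-y_j}\leq2\sum_a\lambda^j_a\n{a-a_0}\leq2\left(\frac r4+4m\e\right)\leq r\leq\n d,
\]
where we used (iii) and \eqref{ind} in the second inequality. The step moves mass $\alpha\lambda_a^j$ between each atom $a$ and the point $v\in\{s,q\}$ defining $d$. Its cost is at most
\[
\alpha\sum_a\lambda_a^j\n{a-v}\leq2\alpha\n d\leq4\e ,
\]
which completes the induction.

With $m=(n+3)k$, property (P2) and \eqref{small} give \eqref{stall} and $E_k\geq3\e^2\gamma^2/8$. If $\OM$ is semialgebraic, conditions (i)--(iv) are first-order. The supremum of the admissible values of $\e$ is then a positive semialgebraic function of $1/m$, and (S1) shows that the methods are slow.
\end{proof}

\subsection{FDFW on ruled boundaries}
\begin{proposition}\label{ruled}
If $\OM$ is semialgebraic and has a ruled cell, the FDFW is slow on $\OM$.
\end{proposition}
\begin{proof}
Let $U$ be the cell. For $y\in U$, the set $F(J(y))\cap U$ is a fiber of $J$. It is therefore a manifold without boundary, of dimension between $1$ and $n-2$. Since it is also open in the convex set $F(J(y))$, the latter has the same dimension and contains $y$ in its relative interior. In particular, $U$ contains no extreme points.

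Fix $x_0\in U$ and $u=J(x_0)$. Choose a unit vector $e$ orthogonal to $u$ and to $F(u)-x_0$, and put $p=x_0+u+te$ for small $t>0$. The constants below do not depend on $t$. Since $\partial\OM$ is $C^2$ near $x_0$, the set $\OM$ contains a ball of some radius $\varrho>0$ through $x_0$. Thus $\dist(p,\OM)\leq1+t^2/(2+2\varrho)$, and
\begin{equation}\label{initial}
f_p(x_0)-f_p^*\geq ct^2 .
\end{equation}
By (P1) and \eqref{id}, every visited point $y$ and every vector $g$ used by the method satisfy
\[
\n{y-x_0}\leq2t,\qquad0\leq\s u{x_0-y}\leq2t^2,\qquad\n{g-u}\leq3t .
\]
We bound the change of $\s ey$ in one step.

\textbf{Case 1:} $y$ is interior. Then $\s g{s-y}=O(t)$. By \eqref{width} the method selects the in-face direction $d$, and $\s ud\geq\omega/2$. Feasibility limits the length of the step to $4Dt^2/\omega$.

\textbf{Case 2:} $y\in\partial\OM$. Then $y\in U$ and $\F(y)\subset F(J(y))$. So $d=\pm(v-y)$, where $v$ is an extreme point in $F(g')$ for some $g'$ with $\n{g'-u}\leq Ct$. The maximum of $|\s e{v'-x_0}|$ over all points $v'$ of these faces is semialgebraic in $t$ and tends to $0$. By (S1), it is at most $t^a$ for some $a\in(0,1]$. Since $v\notin U$, the norm of $d$ is bounded away from zero. The step has length at most $4t$, so it changes $\s ey$ by $O(t^{1+a})$.

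By \eqref{id} and (P2) we conclude that
\[
f_p(x_0)-f_p(x_k)\leq t\s e{x_k-x_0}\leq C'kt^{2+a}.
\]
Choosing $t^a=c/(2C'k)$ and using \eqref{initial}, we obtain $E_k\geq ct^2/2$.
\end{proof}

\subsection{FDFW on curved boundaries}
On a curved cell, extreme points can be arbitrarily close to the iterate, and the previous argument fails. We use instead configurations where the FW gap is close to a positive quadratic function of the gradient.

\begin{definition}
An \emph{$\eta$-trap} consists of a point $x\in\partial\OM$, a unit vector $\bar g$, a symmetric positive semidefinite matrix $Q$ with largest eigenvalue $1$, and numbers $t,\ell\in(0,\eta]$, $\e\in(0,\ell/3]$, with the following properties. Put $g_w=\bar g+tw$. For all $\n w\leq1$ and all $y\in\OM$ with $\n{y-x}\leq\e$:
\begin{itemize}
\item[(T1)] $F(g_w)=\{s_w\}$ and $F(-g_w)=\{q_w\}$ are singletons;
\item[(T2)] $\n{s_w-y-\ell Qw}\leq\eta\ell$ and $\big|\s{g_w}{s_w-y}-\frac{\ell t}2(1+\s w{Qw})\big|\leq\eta\ell t$;
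\item[(T3)] if $y\in\partial\OM$, then $y$ is smooth and extreme, and $\n{J(y)-\bar g}\leq\omega/(8D)$.
\end{itemize}
\end{definition}
By (T1), the points $s_w$ and $q_w$ depend continuously on $w$.

\begin{lemma}\label{orbit}
There are $\eta_0,c>0$, depending only on $\OM$, with the following property. Given an $\eta$-trap with $\eta\leq\eta_0$, there is $p$ with $\n{p-x}\leq2\e$ such that the FDFW started at $x$ satisfies
\[
f_p(x_k)-f_p^*\geq(\e t)^2\qquad\text{for all }k\leq c/\sqrt\eta .
\]
\end{lemma}
\begin{proof}
Throughout the proof $\eta$ is small, and implicit constants depend only on $\OM$. Let $e$ be a unit vector with $Qe=e$, and put
\[
w^*=e/\sqrt3,\qquad p=x+\e g_{w^*+\xi e},
\]
where $\xi\in[-\sqrt\eta,\sqrt\eta]$ will be chosen later. Define the \emph{state} $w(y)$ of a point $y$ by $p-y=\e g_{w(y)}$. If $y\in\OM$ and $\n{w(y)}\leq1$, then $\n{y-x}\leq2\e t\leq\e$, so (T2) and (T3) apply to $y$. The states will follow the map
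\[
M(w)=w-\frac{1+\s w{Qw}}{2\n{Qw}^2}\,Qw .
\]
This map is odd, and $M(w^*)=-w^*$. On the line $\R e$ it is Newton's iteration for $\xi^2+1=0$. Within distance $1/4$ of $\pm w^*$, its first two derivatives are bounded by absolute constants.

\textbf{Step 1: the FW step.} Suppose that the method is at $y\in\partial\OM$, and that $w=w(y)$ is within $2\sqrt\eta$ of $w^*$ or $-w^*$. Let $z$ be the point where the current gradient was computed. We assume that either $z=y$ or, in the SSC version, $y$ was reached from $z$ by one step in a direction $d'$, with
\begin{equation}\label{return}
\n{y-z}\leq\frac{72D}\omega\,\eta\e t,\qquad\s{p-z}{\hat d'}\geq2\e t .
\end{equation}
In both cases $w(z)=w+O(\eta)$. Since $y$ is extreme, the next direction is $d=s_{w(z)}-y$. By (T2),
\[
d=\ell\,(Qw+O(\eta)),\qquad\sigma:=\s{p-z}{\hat d}=\e t\left(\frac{1+\s w{Qw}}{2\n{Qw}}+O(\eta)\right).
\]
In particular $\n d\geq\ell/3$ and $\e t\leq\sigma\leq2\e t$.

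If $z=y$, the step has length $\sigma$. Otherwise, the ray from $y$ leaves the second set of \eqref{region} at a point $z^+=y+\beta\hat d$ with $|\beta-\sigma|\leq\n{y-z}$. This point belongs to the first set as well, since by \eqref{return}
\[
\n{z^+-z}^2=\sigma^2\leq\sigma(\n{y-z}+\beta)\leq\s{p-z}{z^+-z}.
\]
In either case the length of the step is at most $3\e t<\n d$. The step is thus not maximal, and it ends the iteration at a point $z^+$ with $w(z^+)=M(w)+O(\eta)$. This point is not extreme, so it is interior by (T3).

\textbf{Step 2: the return to the boundary.} Put $w^+=w(z^+)$ and $d^+=z^+-q_{w^+}$. By (T2) and \eqref{width},
\[
\s{g_{w^+}}{s_{w^+}-z^+}\leq2\eta^2<\omega/2\leq\s{g_{w^+}}{d^+}.
\]
Hence the method selects $d^+$, and $\s{p-z^+}{\hat d^+}\geq\e\omega/(2D)\geq2\e t$. For $u=J(y)$, property (T3) gives $\s u{d^+}\geq\omega/4$.

The numbers $\s u{y-s_{w(z)}}$ and $\s u{y-s_{-w(z)}}$ are nonnegative, and by (T2) their sum is at most $2\eta\ell$. Therefore
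\[
\s u{y-z^+}\leq3\e t\,\frac{2\eta\ell}{\n d}\leq18\eta\e t .
\]
Since $\OM$ lies in the half-space $\s u{\cdot-y}\leq0$, the maximal step from $z^+$ along $d^+$ has length at most $72D\eta\e t/\omega<2\e t$. Both versions take this step. It leads to a point $y^+\in\partial\OM$ such that $(y^+,z^+,d^+)$ satisfies \eqref{return} and
\begin{equation}\label{cycle}
w(y^+)=M(w(y))+O(\eta).
\end{equation}
The points $z^+$ and $y^+$ depend continuously on $(y,z,p)$. Indeed the directions are continuous, and so is the point where a ray from an interior point leaves a convex body.

\textbf{Step 3: the choice of $\xi$.} Let $y_0=x,y_1,y_2,\dots$ be the successive boundary points. Write
\[
(-1)^jw(y_j)=w^*+\xi_je+v_j,\qquad v_j\perp e,
\]
so that $\xi_0=\xi$ and $v_0=0$. Direct differentiation gives
\[
M'(w^*)e=2e,\qquad M'(w^*)v=(I-2Q)v\quad\text{for }v\perp e .
\]
Note that $\n{I-2Q}\leq1$. By \eqref{cycle} there is $C\geq1$ such that, as long as $|\xi_i|\leq\sqrt\eta$ and $\n{v_i}\leq\sqrt\eta$ for all $i\leq j$,
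\begin{equation}\label{linear}
|\xi_{j+1}+2\xi_j|\leq C\eta,\qquad\n{v_{j+1}}\leq\n{v_j}+C\eta .
\end{equation}
Let $N=\lfloor1/(C\sqrt\eta)\rfloor$. We construct closed intervals
\[
[-\sqrt\eta,\sqrt\eta]=I_0\supset I_1\supset\dots\supset I_N
\]
such that $\xi\mapsto\xi_j$ maps $I_j$ continuously onto $I_0$, and $\n{v_j}\leq Cj\eta$ on $I_j$. Given $I_j$ with $j<N$, the function $\xi_{j+1}$ is continuous on $I_j$. By \eqref{linear} its range contains $I_0$, because $2\sqrt\eta-C\eta\geq\sqrt\eta$. Some closed subinterval $I_{j+1}$ is then mapped exactly onto $I_0$, and the bound on $v_{j+1}$ follows from \eqref{linear}.

Fix $\xi\in I_N$. Steps 1 and 2 apply $N$ times in a row. Each FW step ends an iteration, so $\n{w(x_k)}\leq1$ for all $k\leq N$.

\textbf{Step 4: the error.} Let $y\in\OM$ with $\n{w(y)}\leq1$, and let $d=s_0-y$. Property (T2) with $w=0$ gives $\n d\leq\eta\ell$ and $\s{\bar g}d\geq\ell t/3$. In particular $\n d\geq\e t$, so $y+\e t\hat d\in\OM$. By \eqref{id},
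\[
f_p(y)-f_p^*\geq\e t\s{\e g_{w(y)}}{\hat d}-\frac{(\e t)^2}2\geq(\e t)^2\left(\frac1{3\eta}-\frac32\right)\geq(\e t)^2 .\qedhere
\]
\end{proof}

\begin{proposition}\label{trapslow}
If $\OM$ is semialgebraic and has an $\eta$-trap for every $\eta\in(0,1)$, the FDFW is slow on $\OM$.
\end{proposition}
\begin{proof}
The definition of a trap is first-order. Hence the supremum of $\e t$ over all $\eta$-traps is a positive semialgebraic function of $\eta$. By (S1), it is at least $\eta^a$ for small $\eta$. Lemma \ref{orbit} with $\eta=(c/k)^2$ gives $E_k\geq(c/k)^{4a}$.
\end{proof}

Traps arise wherever the boundary bends much faster in one direction than in another.

\begin{lemma}\label{maketrap}
Let $\OM$ be semialgebraic. Let $\bar g$ be a unit vector such that $h$ is $C^2$ near $\bar g$ and $C^1$ near $-\bar g$. Put $\bar s=\nabla h(\bar g)$ and assume $R=\n{\nabla^2h(\bar g)}>0$. Suppose that points $z_j\neq\bar s$ of curved cells converge to $\bar s$, with
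\begin{equation}\label{criterion}
\limsup_j\n{J(z_j)-\bar g}<\frac\omega{8D},\qquad\limsup_j\frac{\n{\bar s-z_j}^2}{2R\s{\bar g}{\bar s-z_j}}<\eta^2 .
\end{equation}
Then $\OM$ has an $\eta$-trap.
\end{lemma}
\begin{proof}
Put $Q=\nabla^2h(\bar g)/R$ and $x=z_j$. Define $t>0$ by $Rt^2=2\s{\bar g}{\bar s-x}$, and let $\ell=Rt$ and $b=(\bar s-x)/\ell$. As $j\to\infty$, we have $t,\ell\to0$ and $\limsup\n b<\eta$. Taylor's formula gives, uniformly for $\n w\leq1$,
\begin{align*}
s_w-x&=\nabla h(g_w)-x=\ell\,(Qw+b+o(1)),\\
\s{g_w}{s_w-x}&=h(g_w)-\s{g_w}x=\ell t\left(\tfrac12+\tfrac12\s w{Qw}+\s wb+o(1)\right).
\end{align*}
So for large $j$ property (T1) holds, and the inequalities in (T2) and (T3) are strict at $y=x$. Since $x$ lies in a curved cell, it remains to take $\e$ small.
\end{proof}

\section{Classification of the feasible sets}
\subsection{The main result}
We need one more geometric fact, proved in Section \ref{app2}. It says that a pinched piece of boundary can only end at a curved ridge, and that such a ridge carries traps. As before, $K$ is the set of nonsmooth boundary points.

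\begin{lemma}\label{ridge}
Let $\OM$ be semialgebraic and $n\geq3$. Assume that there are no ruled cells and that \eqref{pinch} holds on all cells. Let $P$ and $P_0$ be the unions of the curved and of the flat cells, and let
\[
B=\cl(P)\cap(K\cup\cl(P_0))\subset Z .
\]
If $\dim B=n-2$, then $\OM$ has an $\eta$-trap for every $\eta\in(0,1)$.
\end{lemma}

\begin{theorem}\label{main}
Let $\OM$ be a compact convex semialgebraic set of dimension $n\geq3$. Let $\A$ be the AFW, the PFW or the FDFW, in the plain or in the SSC version. The following are equivalent:
\begin{itemize}
\item[(a)] $\OM$ is a polytope, or $\A$ is the FDFW and $\OM$ is pinched;
\item[(b)] $\SB_\A(\OM)>0$;
\item[(c)] $\A$ has a global linear rate on $\OM$.
\end{itemize}
If these conditions fail, there is $a>0$ such that $E_k\geq k^{-a}$ for all large $k$.

For the AFW and the PFW the equivalence holds for every compact convex set.
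\end{theorem}
\begin{proof}
On a polytope the slope bounds of the three methods are positive by \cite[Proposition 6.3]{RZ}, which builds on \cite{LJ}. Together with Proposition \ref{positive}, this shows that (a) implies (b). By Proposition \ref{rate}, (a) then implies (c) as well.

It suffices to prove that if (a) fails, both versions of $\A$ are slow. Indeed (c) then fails, and so does (b), by Proposition \ref{rate} applied to the SSC version. For the AFW and the PFW this is Proposition \ref{afw}. Using \eqref{stall} in place of slowness also gives the last statement of the theorem. For the FDFW we distinguish four cases.

\textbf{Case 1:} there is a ruled cell. The method is slow by Proposition \ref{ruled}.

\textbf{Case 2:} the ratio $\kappa_{\max}/\kappa_{\min}$ is unbounded on the curved cells. Given $\eta$, choose a point $\bar s$ of a curved cell where $\kappa_{\min}/\kappa_{\max}<\eta^2$, and put $\bar g=J(\bar s)$. Near $\bar s$ the Gauss map is a diffeomorphism, with inverse $\nabla h$. So $h$ is $C^2$ near $\bar g$, and $R=\n{\nabla^2h(\bar g)}=1/\kappa_{\min}$. By (S2), after moving $\bar s$ slightly, $h$ is also $C^1$ near $-\bar g$. Let $z_j\to\bar s$ along a principal direction of curvature $\kappa_{\max}$. Then
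\[
J(z_j)\to\bar g,\qquad\frac{\n{\bar s-z_j}^2}{2R\s{\bar g}{\bar s-z_j}}\to\frac{\kappa_{\min}}{\kappa_{\max}}<\eta^2 .
\]
The method is slow by Lemma \ref{maketrap} and Proposition \ref{trapslow}.

In the two remaining cases there are no ruled cells and \eqref{pinch} holds on all cells. We use the notation of Lemma \ref{ridge}.

\textbf{Case 3:} $\dim B=n-2$. The method is slow by Lemma \ref{ridge} and Proposition \ref{trapslow}.

\textbf{Case 4:} $\dim B\leq n-3$. The set $\partial\OM\setminus\cl(B)$ is connected, since $\cl(B)$ has codimension at least two in $\partial\OM$. It is covered by the closed sets $\cl(P)$ and $\cl(P_0)$, which do not meet in it. So one of $P$ and $P_0$ is empty. If $P=\emptyset$, finitely many supporting hyperplanes cover $\partial\OM$, and $\OM$ is a polytope. If $P_0=\emptyset$, then $K=B$, and $\OM$ is pinched by Proposition \ref{positive}. Hence this case cannot occur when (a) fails.
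\end{proof}

\subsection{Examples}
\begin{corollary}
The AFW, the PFW and the FDFW are slow on each of the following sets:
\begin{enumerate}
\item the nuclear norm ball of matrices with at least two rows and two columns;
\item the spectrahedron $\{X\succeq0\mid\operatorname{tr}X=1\}$ of matrices of order at least three;
\item any product of two compact convex semialgebraic sets of positive dimension which is not a polytope;
\item the intersection of two distinct unit balls with overlapping interiors, for $n\geq3$;
\item the $\ell_r$ ball, for $n\geq3$ and rational $r\in(1,\infty)\setminus\{2\}$.
\end{enumerate}
\end{corollary}
\begin{proof}
None of these sets is a polytope. The first three are not strictly convex, so they are not pinched by Proposition \ref{positive}. The fourth one is not $C^1$. For the last one, the second fundamental form is proportional to $\operatorname{diag}(|x_i|^{r-2})$ restricted to the tangent space. Let $x_1\to0^+$, with the other coordinates equal and positive. The curvature along $e_2-e_3$ has a finite positive limit. Along $e_1-(x_1/x_2)^{r-1}e_2$ it tends to $0$ if $r>2$, and to $\infty$ if $r<2$.
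\end{proof}

\begin{corollary}
For $n\geq3$ and rational $r>1$, the FDFW satisfies the sufficient slope condition and has a global linear rate on
\[
\OM=\{(y,z)\in\R^{n-1}\times\R\mid\n y^r+z^2\leq1\}.
\]
\end{corollary}
\begin{proof}
The boundary is $C^1$, and it is analytic with positive curvature away from the poles $(0,\pm1)$. Near a pole it is the graph of a radial function. The ratio of the radial to the tangential eigenvalue of its Hessian tends to $r-1$. So $\OM$ is pinched.
\end{proof}
At the poles the curvature vanishes if $r>2$ and is infinite if $r<2$. Neither case is covered by \cite[Proposition 6.4]{RZ}. By Proposition \ref{positive}, the analysis under general KL inequalities in \cite[Section 5]{RZ} now applies to the FDFW on every pinched semialgebraic set of dimension at least three.

\begin{remark}
The lower bounds are worst-case statements. The set is fixed, but $p$ and the initialization depend on $k$. A method can thus be slow on $\OM$ and still converge linearly for a given objective, with constants that are not controlled by $L/\mu$. For the AFW and the PFW, our initial active sets contain several atoms.
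\end{remark}

\section{Conclusions}
On a semialgebraic set of dimension at least three, the worst-case error of each of the three FW variants either decreases geometrically or is bounded below by a power of $1/k$. The sufficient slope condition decides which alternative holds. Beyond polytopes, a global linear rate is possible only with in-face directions, and only when the boundary is $C^1$ with comparable principal curvatures at each point.

We have not treated the FDFW in the plane, nor the AFW and the PFW restricted to start from a single atom. Another open problem is to determine the exact exponent of $E_k$ from the geometry of $\OM$.

\section{Appendix}
\subsection{Proof of Proposition \ref{rate}}\label{app1}
Put $\tau=\SB_\A(\OM)$ and $\Delta_k=f(x_k)-f^*$. In both versions the descent lemma gives
\[
\Delta_k-\Delta_{k+1}\geq\frac L2\n{x_{k+1}-x_k}^2 .
\]
For the SSC version, \cite[Proposition 4.1]{RZ} provides $\tilde x_k\in\OM$ with $f(\tilde x_k)\geq f(x_{k+1})$ and
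\[
\n{x_{k+1}-x_k}\geq\frac\tau{L(1+\tau)}\,\pi_{\tilde x_k}(-\nabla f(\tilde x_k)).
\]
By \eqref{KL} we obtain $\Delta_k-\Delta_{k+1}\geq\frac{\mu\tau^2}{L(1+\tau)^2}\Delta_{k+1}$.

In the plain version, a step which is not maximal has length at least $\tau\pi_{x_k}(-\nabla f(x_k))/L$, so that $\Delta_{k+1}\leq(1-\mu\tau^2/L)\Delta_k$. After a maximal FW step we have $-\nabla f(x_k)\in N_\OM(x_{k+1})$. Hence $\pi_{x_{k+1}}(-\nabla f(x_{k+1}))\leq L\n{x_{k+1}-x_k}$, and $\Delta_{k+1}\leq\Delta_k/(1+\mu/L)$.

It remains to bound the length of a run of other maximal steps. For the FDFW, each of them lowers $\dim\F(x_k)$. For the AFW on a polytope with $v$ vertices, each removes one of at most $v$ atoms. For the PFW, the weights during a run are images of its initial weights under maps of the vertex set to itself. Since $f$ decreases strictly, the run has at most $v^v$ steps. \qed

\subsection{Proof of Lemma \ref{ridge}}\label{app2}
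Work in a chart $(V,\psi)$ near a generic point of the $(n-2)$-dimensional part of $B$. After passing to a smaller neighborhood, $B$ and $Z$ both correspond to an analytic hypersurface $\Sigma$, on which $\psi$ is analytic. Each of its two sides $V^\pm$ lies in one cell, and we may assume that $V^+$ is curved. By (S3), the map $G=\nabla\psi$ has analytic one-sided limits $G^\pm$ on $\Sigma$. These are subgradients of $\psi$.

\textbf{Step 1: $G^+$ is nondegenerate.} On $V^+=\{r>0\}$ the map $G$ is not independent of $r$, because $\nabla^2\psi$ is invertible. So, after moving the base point within $\Sigma$, (S3) gives an expansion
\[
G(\sigma,r)=G^+(\sigma)+b(\sigma)r^\theta+\text{higher powers of }r,\qquad\theta>0,\quad b(\sigma)\neq0,
\]
which can be differentiated term by term. Write $\partial_\zeta$ for the derivative along a nonzero tangent vector $\zeta$ of $\Sigma$. If $\partial_\zeta G^+=0$ at some point, then $\partial_\zeta G=O(r^\theta)$ above that point, while $\partial_rG$ has exact order $r^{\theta-1}$. This is impossible, since by \eqref{pinch} the condition number of $\nabla^2\psi$ on $V^+$ is bounded by some $\Lambda'$. Letting $r\to0$ in the inequality $\s{\nabla^2\psi\,v}v\geq\n{\nabla^2\psi\,v}\n v/\Lambda'$, with $v$ the coordinate field extending $\zeta$, we get
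\begin{equation}\label{nondeg}
\s{\partial_\zeta G^+}\zeta\geq\n{\partial_\zeta G^+}\n\zeta/\Lambda'>0 .
\end{equation}

\textbf{Step 2: $\Sigma$ is a ridge.} Suppose that $G^+=G^-$ on $\Sigma$. Then $\psi$ is $C^1$, so by the definition of $B$ the side $V^-$ is flat. Thus $G^+$ is constant, which contradicts \eqref{nondeg} because $\dim\Sigma\geq1$. We may therefore assume $G^+\neq G^-$ everywhere on $\Sigma$. The difference $G^+-G^-$ is orthogonal to $\Sigma$, and by monotonicity it points towards $V^+$.

Let $\Gamma$ be the graph of $\psi$ over $\Sigma$. At each of its points, the vectors $u^\pm=(G^\pm,-1)$ are outer normals to $\OM$, and they form a basis of the normal space of $\Gamma$. Fix $\bar s\in\Gamma$. By \eqref{nondeg}, the restriction of $\s{u^+(\bar s)}\cdot$ to $\Gamma$ has a nondegenerate maximum at $\bar s$. The same is true for a unit vector
\begin{equation}\label{fan}
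\bar g=c_+u^+(\bar s)+c_-u^-(\bar s),\qquad c_\pm>0,\qquad\n{\bar g-\hat u^+(\bar s)}<\frac\omega{8D},
\end{equation}
provided that $c_-$ is small.

By the implicit function theorem, for $g$ near $\bar g$ the function $\s g\cdot$ has a critical point $s(g)\in\Gamma$ depending analytically on $g$. The derivative of $s$ has rank $n-2\geq1$. By continuity $g$ is a positive combination of $u^\pm(s(g))$, so that $h(g)=\s g{s(g)}$. Hence $h$ is analytic near $\bar g$, with $\nabla h=s$ and $\nabla^2h\neq0$. By (S2), after replacing $\bar g$ with a nearby unit vector and $\bar s$ with $s(\bar g)$, we may assume that $h$ is $C^1$ near $-\bar g$ and that \eqref{fan} still holds.

\textbf{Step 3: traps.} Write $\bar s=(\bar y,\psi(\bar y))$. Let $y_j\in V^+$ tend to $\bar y$ along the normal to $\Sigma$, and put $z_j=(y_j,\psi(y_j))$. Then $J(z_j)\to\hat u^+(\bar s)$. Moreover,
\[
\s{\bar g}{\bar s-z_j}\geq c_-\big(\psi(y_j)-\psi(\bar y)-\s{G^-(\bar y)}{y_j-\bar y}\big)\geq c_-\n{G^+(\bar y)-G^-(\bar y)}\,\n{y_j-\bar y},
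\]
where we used in both inequalities that $G^+(\bar y)$ is a subgradient. Since $\n{\bar s-z_j}=O(\n{y_j-\bar y})$, the quotient in \eqref{criterion} tends to zero. Lemma \ref{maketrap} therefore applies for every $\eta\in(0,1)$. \qed

\end{document}
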